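\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sech}{sech}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxplus}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Unimodality in Density Evolution and Exact Channel Comparisons
for LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when success of sum-product density evolution for a
low-density parity-check (LDPC) ensemble on one memoryless binary-input
output-symmetric channel forces success on another. Call a channel
unimodal if the density of its log-likelihood ratio $L$, multiplied by
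$e^{-L/2}$, is nonincreasing in $|L|$. The Gaussian channel, memoryless
fading Gaussian channels with gains known at the receiver, and the
erasure channel are unimodal. We prove that density evolution preserves
unimodality. We deduce that one unimodal channel can be substituted for
another in every multi-edge type ensemble, with arbitrary unimodal side
channels, if and only if the substitution does not increase
$E[Z\arctan(sZ)]$ for any $s>0$, where $Z=\sech(L/2)$. This condition is
strictly weaker than being less noisy. For two fading channels whose
signal-to-noise ratio distribution functions cross at most once, a
single number gives a criterion that is exact even without side
channels. In particular, among fading channels the unfaded Gaussian
channel is the best for every ensemble at a given Bhattacharyya
parameter, and the worst at a given minimum mean-square error. Finally,
on unimodal channels we enclose the density evolution of any irregular
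ensemble between two scalar Gaussian recursions.
\end{abstract}

\section{Introduction}
\label{intro}

The behavior of long low-density parity-check (LDPC) codes~\cite{Ga62}
under sum-product (SP) decoding is described by density evolution
(DE)~\cite{RiUr01,RiShUr01}. Given an ensemble and a memoryless
binary-input output-symmetric (MBIOS) channel, DE determines whether the
bit error probability tends to zero. The computation must be repeated
for each new channel. One would like to know what its outcome on one
channel says about its outcome on another.

The difficulty is that the state of DE is a whole probability
distribution. The Gaussian approximation~\cite{ChRiUr01} and extrinsic
information transfer (EXIT) charts~\cite{Br01} replace this distribution
by a Gaussian one, but come with no guarantee. Rigorous bounds follow by
tracking the mean soft bit~\cite{BuMi02}, the Bhattacharyya
parameter~\cite{Kh02,JiRi05}, the entropy~\cite{La05,Su05}, or a pair of
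parameters~\cite{Wa07}. These bounds must allow for every symmetric
density with the given parameters, whether or not it can arise on the
channel in use.

Hsu and Anastasopoulos~\cite{HsAn06} showed that an ensemble that is
decodable on a channel with uncoded error probability $P_0$ is decodable
on the binary erasure channel (BEC) with erasure probability $2P_0$.
Together with~\cite{JiRi05}, this places every channel between two
erasure channels, simultaneously for all multi-edge type ensembles. For
reference channels other than the BEC, the most general comparison known
to us is the less noisy order~\cite{KoMa77}. It includes degradation and
is preserved by both SP operations~\cite{SuRe14,RoPo19,Gu26}. It does
not, however, contain the Bhattacharyya comparison of~\cite{JiRi05}.
(Designing one ensemble for several channels is a different problem;
see~\cite{KuUr26}.)

We first prove that DE has an invariant in addition to symmetry. If
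$g(m)$ is the density of a message, symmetry says that $e^{-m/2}g(m)$ is
even. We show that if this function is also unimodal for the channel,
then it is unimodal for every message (Theorem~\ref{thm:uni}). This
covers the Gaussian channel, fading Gaussian channels with gains known at
the receiver, and the BEC. It does not cover the binary symmetric channel
(BSC). We then find the necessary and sufficient condition for one
unimodal channel to replace another in all multi-edge type ensembles
whose other channels, called side channels, are also unimodal
(Theorem~\ref{thm:order}). The condition is an explicit one-parameter
family of inequalities. Its two endpoints are the minimum mean-square
error (MMSE) and the Bhattacharyya parameter.

Next, we specialize to Gaussian noise. If the signal-to-noise ratio (SNR)
distribution functions of two fading channels cross at most once, one of
the two endpoints decides the comparison, and necessity holds without
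side channels (Theorem~\ref{thm:fading}). Every fading channel therefore
lies between two explicit Gaussian channels, neither of which can be
improved. This is the Gaussian counterpart of the erasure bounds
in~\cite{HsAn06,JiRi05}. Lastly, it is remarked in~\cite{HsAn06} that the
Gaussian approximation yields no bound in either direction. For unimodal
channels we give two variants of it that do (Theorem~\ref{thm:ga}).

Section~\ref{prelim} fixes the notation. Unimodality is treated in
Section~\ref{uni}, the comparison of channels in Section~\ref{order}, and
Gaussian and fading channels in Section~\ref{gauss}.
Section~\ref{conclusion} summarizes the results and their limits.

\section{Preliminaries}
\label{prelim}

We identify an MBIOS channel, or a message, with the law $a$ of its
log-likelihood ratio (LLR) $L\in(-\infty,\infty]$ when the input is zero.
Put $Y=L/2$. The symmetry condition says that the finite measure
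\begin{equation}
h_a(dy)=e^{-y}\Pr(Y\in dy),\qquad y\in\mathbb{R},
\end{equation}
is even. We use three equivalent measures of reliability,
\begin{equation}
\Theta=\tanh|Y|,\qquad R=\sinh|Y|,\qquad Z=\sech Y,
\end{equation}
so that $Z^2=1-\Theta^2=1/(1+R^2)$. The law of any one of them determines
$a$. They are constant for a BSC, and every channel is a mixture of BSCs.
The \emph{null} channel has $R=0$, and the \emph{perfect} channel has
$R=\infty$.

The variable node operation $a\vn b$ adds independent LLRs, so
$h_{a\vn b}=h_a*h_b$. The check node operation $a\cn b$ multiplies
independent values of $\Theta$. Both operations are commutative,
associative, and linear in each argument with respect to mixtures.

The Bhattacharyya parameter and the MMSE of $a$ are
\begin{equation}
B(a)=E[Z]=h_a(\mathbb{R}),\qquad
M(a)=E[Z^2]=\int \sech y\;h_a(dy).
\end{equation}
Let $H(a)$ be the conditional entropy of the input in bits, and $P_e(a)$
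the error probability. Since $2P_e=1-E[\Theta]$, we have
\begin{equation}\label{basic}
2P_e\le M\le 4P_e,\qquad M\le B\le\sqrt{M}.
\end{equation}
We will use the following standard rules~\cite{BuMi02,Kh02,RiUr08}, in
which $R_a$ and $R_b$ are independent:
\begin{align}
M(a\vn b)&=E\left[\frac{1}{1+R_a^2+R_b^2}\right]\ge M(a)M(b),
\label{Mvar}\\
1-M(a\cn b)&=(1-M(a))(1-M(b)),\label{Mchk}\\
B(a\vn b)&=B(a)B(b),\label{Bvar}\\
1-B(a\cn b)&\ge(1-B(a))(1-B(b)).\label{Bchk}
\end{align}
To check the form of~\eqref{Mvar}, take two BSCs with $|Y|=u$ and
$|Y|=v$. The sum has magnitude $|u\pm v|$ with probability
$\cosh(u\pm v)/(2\cosh u\cosh v)$. Its MMSE is therefore the reciprocal
of $\cosh(u+v)\cosh(u-v)=1+\sinh^2u+\sinh^2v$.

A \emph{tree expression} $T(W)$ is a channel built by finitely many
applications of $\vn$, $\cn$, and mixtures with fixed weights. Its inputs
are copies of a channel $W$, the null and perfect channels, and possibly
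other fixed channels, which we call \emph{side channels}. Consider a
multi-edge type ensemble~\cite[Ch.~7]{RiUr08} with finite degrees. Each
type of bit may be punctured, sent over $W$, or sent over a side channel,
and a bit may be sent more than once. After $l$ iterations of DE, every
message and every posterior is a tree expression. The ensemble is
\emph{decodable} if the bit error probability given by DE tends to zero
as $l\to\infty$. By~\eqref{basic}, we may use $M$ or $B$ instead of $P_e$
in this definition.

For an irregular ensemble with edge degree polynomials $(\lambda,\rho)$,
the design rate is $1-\int_0^1\rho/\int_0^1\lambda$. By the stability
condition~\cite{RiShUr01,RiUr08}, such an ensemble is not decodable on
$W$ if $B(W)\lambda'(0)\rho'(1)>1$.

Finally, $G_\gamma$ denotes the Gaussian channel with SNR $\gamma$. Its
output is $\sqrt\gamma\,(-1)^x+N$, where $N$ is standard normal. We take
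$G_0$ to be null and $G_\infty$ to be perfect. For $0<\gamma<\infty$, the
variable $Y$ is normal with mean and variance $\gamma$. Hence
\begin{equation}\label{hG}
h_{G_\gamma}(dy)=e^{-\gamma/2}n_\gamma(y)\,dy,
\end{equation}
where $n_\gamma$ is the centered normal density of variance $\gamma$. We
write $\phi(\gamma)=M(G_\gamma)$. A \emph{fading channel} is a mixture of
the channels $G_\gamma$. That is, the SNR is a random variable
$\Gamma\in[0,\infty]$, drawn independently for each transmission and
known to the receiver. The BEC is the case $\Gamma\in\{0,\infty\}$.

\section{Message Density Analysis}
\label{uni}

\begin{definition}
A channel $a$ is \emph{unimodal} if $h_a$ is the sum of a point mass at
$0$, possibly of weight zero, and a measure whose density is a
nonincreasing function of $|y|$. The class of unimodal channels is
denoted by $\cU$.
\end{definition}

The class $\cU$ is closed under mixtures, so by~\eqref{hG} it contains
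all fading channels. For $y>0$ we have
$\Pr(|Y|\in dy)=2\cosh y\;h_a(dy)$. Thus the density of $R$ at $\sinh y$
is twice the density of $h_a$ at $y$. It follows that $a$ is unimodal
exactly when $R$ has a nonincreasing density on $(0,\infty)$, apart from
possible atoms at $0$ and $\infty$.

Let $Q_s$ be the channel for which $R$ is uniform on $[0,s]$, with $Q_0$
null and $Q_\infty$ perfect. A nonincreasing density is a nonnegative
combination of indicators of intervals $[0,s]$. Therefore the unimodal
channels are precisely the mixtures of the $Q_s$, $s\in[0,\infty]$. This
is Khinchine's representation~\cite{DhJo88}.

For a variable node, what we need is Wintner's classical theorem on
symmetric unimodal distributions~\cite{DhJo88}.

\begin{lemma}\label{lem:var}
If $a,b\in\cU$, then $a\vn b\in\cU$.
\end{lemma}
\begin{proof}
Both $h_a$ and $h_b$ are nonnegative combinations of uniform
distributions on centered intervals, including the interval $\{0\}$. The
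convolution of two such distributions is the point mass at $0$ or has a
centered trapezoidal density. Hence $h_a*h_b$ has the required form.
\end{proof}

The check node is the main case. There, the conclusion can fail if only
one input is unimodal: combining the perfect channel with a BSC returns
the BSC.

\begin{lemma}\label{lem:chk}
If $a,b\in\cU$, then $a\cn b\in\cU$.
\end{lemma}
\begin{proof}
By linearity we may take $a=Q_{s_1}$ and $b=Q_{s_2}$. The claim is clear
if either channel is null or perfect, so let $0<s_1,s_2<\infty$. Let
$R_1,R_2$ be the input reliabilities. The rule $\Theta=\Theta_1\Theta_2$
reads
\[
1+R^{-2}=(1+R_1^{-2})(1+R_2^{-2}).
\]
Set $U=R^2/R_2^2$. The map $(R_1,R_2)\mapsto(R,U)$ is a bijection from
$(0,\infty)^2$ onto $(0,\infty)\times(0,1)$, with inverse
\[
R_1=\sqrt{\frac{R^2+U}{1-U}},\qquad R_2=\frac{R}{\sqrt U}.
\]
Write $w(u)=[u(1-u)]^{-3/2}$. The absolute Jacobian of the inverse map is
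\[
\frac{R^2(1-U)+(1+R^2)U}{2\sqrt{R^2+U}}\;w(U)
=\frac12\sqrt{R^2+U}\;w(U).
\]
With $x=R^2$, the constraints $R_2\le s_2$ and $R_1\le s_1$ become
$\alpha\le U\le\beta$, where
\[
\alpha=\frac{x}{s_2^2},\qquad \beta=1-\frac{1+x}{1+s_1^2}.
\]
Thus the density of $R$ at $\sqrt x$ equals $\Phi(x)/(2s_1s_2)$, where
\begin{equation}
\Phi(x)=\int_\alpha^\beta\sqrt{x+u}\;w(u)\,du
\end{equation}
if $\alpha<\beta$, and $\Phi(x)=0$ otherwise. As $\alpha$ increases and
$\beta$ decreases with $x$, it suffices to prove $\Phi'(x)\le0$ when
$0<\alpha<\beta$. Using $\alpha'=\alpha/x$ and
$\beta'=-(1-\beta)/(1+x)$, we obtain
\begin{equation}\label{Phiprime}
\Phi'(x)=\frac12\int_\alpha^\beta\frac{w(u)}{\sqrt{x+u}}\,du
-\frac{\alpha}{x}\sqrt{x+\alpha}\;w(\alpha)
-\frac{1-\beta}{1+x}\sqrt{x+\beta}\;w(\beta).
\end{equation}
By convexity in $u$,
\[
\frac1{\sqrt{x+u}}\le\frac{1-u}{\sqrt x}+\frac{u}{\sqrt{1+x}},
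\qquad 0\le u\le1 .
\]
The functions $\frac12(1-u)w(u)$ and $\frac12uw(u)$ have the
antiderivatives $-\sqrt{(1-u)/u}$ and $\sqrt{u/(1-u)}$, respectively.
Hence the first term of~\eqref{Phiprime} is at most
\begin{equation}\label{twoterms}
\frac{1}{\sqrt{x\alpha}}+\frac{1}{\sqrt{(1+x)(1-\beta)}}.
\end{equation}
On the other hand, $x+\alpha\ge x$ and $w(\alpha)\ge\alpha^{-3/2}$ give
\[
\frac{\alpha}{x}\sqrt{x+\alpha}\;w(\alpha)\ge\frac1{\sqrt{x\alpha}},
\]
and $x+\beta\ge\beta(1+x)$ gives
\[
\frac{1-\beta}{1+x}\sqrt{x+\beta}\;w(\beta)
\ge\frac{1}{\beta\sqrt{(1+x)(1-\beta)}}.
\]
Since $\beta<1$, the sum of these two terms is at
least~\eqref{twoterms}. So $\Phi'(x)\le0$.
\end{proof}

The two lemmas give the invariance we are after.

\begin{theorem}\label{thm:uni}
A tree expression whose inputs are unimodal is unimodal. In particular,
if a multi-edge type ensemble is used over unimodal channels, then every
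message and every posterior in its DE is unimodal.
\end{theorem}
\begin{proof}
Use induction on the expression, with Lemma~\ref{lem:var},
Lemma~\ref{lem:chk}, and the closure of $\cU$ under mixtures.
\end{proof}

As a first consequence, the Bhattacharyya bound on the error probability
of these messages is tight up to a logarithmic factor.

\begin{corollary}
Every unimodal channel satisfies $M\le B\le M\ln(2e/M)$, where the
right-hand side is read as $0$ if $M=0$.
\end{corollary}
\begin{proof}
The function $x\ln(2e/x)$ is increasing and concave on $[0,1]$. By
Jensen's inequality it is enough to consider $Q_s$, and we may take
$s=\sinh u$ with $0<u<\infty$. Then $M=(\arctan s)/s\ge\sech u$ and
$B=u/\sinh u$. Since $u\coth u\le1+u\le\ln(2e\cosh u)$, we get
$B\le\sech u\,\ln(2e\cosh u)\le M\ln(2e/M)$.
\end{proof}

In contrast, a BSC has $B=\sqrt M$. The BSC is an extremal case in the
bounds of~\cite{BuMi02,La05,Su05}. By Theorem~\ref{thm:uni}, a nontrivial
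BSC never occurs as a message on a Gaussian or fading channel.

\section{Channel Comparison Analysis}
\label{order}

Let $\cA$ be the class of all MBIOS channels. Throughout this section,
$\cS$ stands for either $\cA$ or $\cU$. Both classes are closed under
$\vn$, $\cn$, and mixtures.

\begin{definition}
We write $a\succeq_\cS b$ if $M(a\vn c)\le M(b\vn c)$ for every
$c\in\cS$.
\end{definition}

These orders can be made explicit. Define
\begin{equation}
K_a(s)=E[Z\arctan(sZ)],\qquad\text{so that}\qquad
K_a'(s)=E\left[\frac1{1+R^2+s^2}\right].
\end{equation}
By~\eqref{Mvar}, $K_a'(s)$ equals $M(a\vn c)$ when $c$ is the BSC with
$R=s$. Consequently $M(a\vn Q_s)=K_a(s)/s$ for $0<s<\infty$. Taking
mixtures, and letting $s\to0$ for the null channel, we find
\begin{align}
a\succeq_\cA b\quad&\Longleftrightarrow\quad
K_a'(s)\le K_b'(s)\ \text{ for all }s>0,\label{ordA}\\
a\succeq_\cU b\quad&\Longleftrightarrow\quad
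K_a(s)\le K_b(s)\ \text{ for all }s>0.\label{ordU}
\end{align}

A second form is convenient at check nodes. Put
\[
t=\frac{s}{\sqrt{1+s^2}},\qquad
\chi_a(t)=E\left[\frac{\Theta^2}{1-t^2\Theta^2}\right].
\]
Then $ds=(1-t^2)^{-3/2}dt$, and
\begin{align}
K_a'(s)&=(1-t^2)-(1-t^2)^2\chi_a(t),\label{Kprime}\\
K_a(s)&=\arctan s-\int_0^t\sqrt{1-u^2}\;\chi_a(u)\,du.\label{Kchi}
\end{align}
If the input probabilities are $(1\pm t)/2$, the second derivative in $t$
of the mutual information in nats is $-\chi_a(t)$. One channel is less
noisy than another exactly when the difference of their mutual
informations is concave in the input distribution~\cite{vD97}. So
$\succeq_\cA$ is the less noisy order, and $\succeq_\cU$ is an integrated
version of it.

\begin{lemma}\label{lem:mono}
Suppose that $a\succeq_\cS b$. Then
\begin{itemize}
\item[(i)] $M(a)\le M(b)$, $B(a)\le B(b)$, and $H(a)\le H(b)$;
\item[(ii)] $a\vn d\succeq_\cS b\vn d$ for every $d\in\cS$;
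\item[(iii)] $a\cn d\succeq_\cS b\cn d$ for every channel $d$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) In both cases $a\succeq_\cU b$. We have $K_a(s)/s\to M(a)$ as
$s\to0$, and $K_a(s)\to\frac\pi2B(a)$ as $s\to\infty$. The relation
between mutual information and MMSE~\cite{GSV05}, applied conditionally
on the output of $a$, gives
\[
H(a)=\frac1{2\ln2}\int_0^\infty M(a\vn G_\gamma)\,d\gamma .
\]
As each $G_\gamma$ is unimodal, the entropy inequality follows.

(ii) If $c,d\in\cS$, then $d\vn c\in\cS$. The claim follows by
associativity.

(iii) By linearity we may assume that $d$ is a BSC with $\Theta=r$. The
case $r=0$ is trivial, so let $0<r\le1$. Put $\Delta=\chi_a-\chi_b$.
Combining both channels with $d$ changes $\Delta(u)$ into
$r^2\Delta(ru)$. For $\cS=\cA$ the hypothesis is $\Delta\ge0$, which is
preserved. For $\cS=\cU$ the hypothesis is, by~\eqref{Kchi},
\begin{equation}\label{hyp}
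\int_0^t\sqrt{1-v^2}\;\Delta(v)\,dv\ge0,\qquad 0\le t<1.
\end{equation}
The substitution $v=ru$ gives
\[
\int_0^t\sqrt{1-u^2}\;r^2\Delta(ru)\,du
=\int_0^{rt}\sqrt{\frac{r^2-v^2}{1-v^2}}\;\sqrt{1-v^2}\;\Delta(v)\,dv.
\]
The first square root on the right is nonnegative and nonincreasing on
$[0,rt]$. It is therefore a nonnegative combination of indicators of
intervals $[0,t']$ with $t'\le rt$. By~\eqref{hyp}, the integral is
nonnegative.
\end{proof}

For the converse we need ensembles that distinguish two given channels.
The constructions below adapt the right-regular~\cite{Sh99} and
heavy-tail~\cite{Lu01} degree distributions.

\begin{lemma}\label{lem:sep}
Let $a$ and $b$ be MBIOS channels with $B(a)<B(b)$ or $M(a)<M(b)$. Then
some check-regular $(\lambda,\rho)$ ensemble of positive design rate is
decodable on $a$ and not on $b$.
\end{lemma}
\begin{proof}
In both cases $\rho(x)=x^{r-1}$, so the design rate is positive if
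$\int_0^1\lambda>1/r$.

\emph{Case $B(a)<B(b)$.} Choose $z$ strictly between these two numbers,
and $r\ge3$ with $1/(r-1)<z$. Expand
\[
1-(1-x)^{1/(r-1)}=\sum_{i\ge1}p_ix^i .
\]
The $p_i$ are positive and sum to one, and $p_1=1/(r-1)$. Let
$z\lambda(x)$ be the initial part of this series whose coefficients sum
to $z$, with the last coefficient reduced if necessary. Only the highest
degrees have been discarded, so
$\int_0^1\lambda>\sum_ip_i/(i+1)=1/r$.

We have $B(b)\lambda'(0)\rho'(1)=B(b)/z>1$, so the ensemble is not
decodable on $b$. On $a$, let $x_l$ be the Bhattacharyya parameter of the
variable node messages. By~\eqref{Bvar} and~\eqref{Bchk},
\[
x_{l+1}\le B(a)\,\lambda\bigl(1-(1-x_l)^{r-1}\bigr)
\le\frac{B(a)}{z}\,x_l .
\]
Hence $x_l\to0$.

\emph{Case $M(a)<M(b)$.} Write $m_a=1-M(a)$ and $m_b=1-M(b)$, and choose
$m_b<\mu_1<\mu_2<m_a$. Since $B(a)\le\sqrt{M(a)}<1$, there are a number
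$z$ and an integer $n$ with $B(a)<z<n/(n+1)$. Let
$\eta=\sum_{i=1}^n1/i$. For large $r$, put
$k=\lceil\mu_2^{-(r-1)}\rceil>n$ and
\[
\lambda(x)=\frac1{zr}\sum_{i=1}^n\frac{x^i}{i}
+\Bigl(1-\frac{\eta}{zr}\Bigr)x^k .
\]
Then $\int_0^1\lambda>\frac{n}{(n+1)zr}>\frac1r$.

Consider the channel $b$. Suppose that the variable node messages have
$1-M\le\mu_1$, as they do initially. By~\eqref{Mchk}, the check node
messages have $1-M\le\mu_1^{r-1}$. By~\eqref{Mvar}, the quantity $1-M$ is
subadditive under $\vn$. So the next variable node messages, and also the
posteriors, satisfy
\[
1-M\le m_b+(k+1)\mu_1^{r-1}\le\mu_1
\]
when $r$ is large. By induction the ensemble is not decodable on $b$.

Now consider the channel $a$. Every variable node message has
$M\le M(a)$. By~\eqref{basic} and~\eqref{Mchk}, the Bhattacharyya
parameter $y$ of any computed check node message satisfies
$y^2\le1-m_a^{r-1}<1$. Therefore
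\[
y^{k-1}\le\epsilon_r:=\exp\bigl(-(k-1)m_a^{r-1}/2\bigr),
\]
and $r\epsilon_r\to0$ as $r\to\infty$ because $m_a>\mu_2$. The next
variable node message has Bhattacharyya parameter $x=B(a)\lambda(y)$.
This satisfies both
\[
x\le B(a)\Bigl(\frac1{zr}+\epsilon_r\Bigr)\ln\frac1{1-y}
\qquad\text{and}\qquad
x\le\delta_r:=\frac\eta{zr}+\epsilon_r .
\]
By~\eqref{Bchk}, the parameter $y'$ of the next check node message obeys
\[
\ln\frac1{1-y'}\le\frac{rx}{1-x}
\le\frac{B(a)(1/z+r\epsilon_r)}{1-\delta_r}\,\ln\frac1{1-y}.
\]
The factor on the right tends to $B(a)/z<1$ as $r\to\infty$. So for large
$r$ the ensemble is decodable on $a$.
\end{proof}

We can now characterize when one channel may replace another.

\begin{theorem}\label{thm:order}
Let $\cS$ be $\cU$ or $\cA$, and let $V,W\in\cS$. The following
statements are equivalent.
\begin{itemize}
\item[(a)] $W\succeq_\cS V$. For $\cS=\cU$ this means
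$K_W(s)\le K_V(s)$ for all $s>0$. For $\cS=\cA$ it means that $W$ is less
noisy than $V$.
\item[(b)] Every tree expression $T$ with side channels in $\cS$
satisfies $T(W)\succeq_\cS T(V)$.
\item[(c)] Every multi-edge type ensemble with side channels in $\cS$
that is decodable with $V$ remains decodable when $V$ is replaced by $W$.
\item[(d)] For every $c\in\cS$, every $(\lambda,\rho)$ ensemble of
positive design rate that is decodable on $V\vn c$ is decodable on
$W\vn c$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a). We prove (b) by induction on $T$. Every subexpression,
evaluated at $V$ or at $W$, belongs to $\cS$; for $\cS=\cU$ this is
Theorem~\ref{thm:uni}. Suppose that $a_1\succeq_\cS b_1$ and
$a_2\succeq_\cS b_2$, with all four channels in $\cS$. Two applications
of Lemma~\ref{lem:mono} give
\[
a_1\vn a_2\succeq_\cS b_1\vn a_2\succeq_\cS b_1\vn b_2 ,
\]
and the same holds for $\cn$. Mixtures preserve the order by linearity.
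This proves (b).

Applying (b) and Lemma~\ref{lem:mono}(i) to the posteriors gives (c).
Statement (d) is the special case of (c) in which every bit is sent once
over $V$ and once over $c$. Finally, if (a) fails, then
$M(V\vn c)<M(W\vn c)$ for some $c\in\cS$. Lemma~\ref{lem:sep} then shows
that (d) fails.
\end{proof}

For $\cS=\cA$, the implication from (a) to (b) is
known~\cite{SuRe14,RoPo19,Gu26}, and the theorem adds its converse. For
$\cS=\cU$ the condition is strictly weaker, as Section~\ref{gauss} will
show. Note that the bit channels of a polar code are also tree
expressions. Under (a), each of them has a Bhattacharyya parameter on $W$
no larger than on $V$. The bound of~\cite{Ar09} on the block error
probability of successive cancellation thus carries over from $V$ to $W$
at every length.

The hypothesis $W\in\cU$ cannot be dropped when $\cS=\cU$. Let
$V=G_\gamma$ with $\pi\le\gamma<\infty$, and let $W$ be the BSC with
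$Z=z:=e^{-\gamma/2}$. The function $Z\arctan(sZ)$ is convex in $Z$, so
$K_W\le K_V$ by Jensen's inequality. However, \eqref{Mvar}, \eqref{hG},
and $\int\sech y\,dy=\pi$ give
\[
M(V\vn V)\le\frac{\pi z^2}{\sqrt{4\pi\gamma}}\le\frac{z^2}{2}
<\frac{z^2}{2-z^2}=M(W\vn W).
\]
By Lemma~\ref{lem:sep}, some ensemble that sends each bit twice is
decodable on $V$ and not on $W$.

Lemma~\ref{lem:sep} also identifies the best possible erasure comparisons
for an arbitrary channel. We say that $W$ \emph{replaces} $V$ if every
multi-edge type ensemble without side channels that is decodable on $V$
is decodable on $W$.

\begin{corollary}\label{cor:bec}
An MBIOS channel $W$ replaces the BEC with erasure probability $\epsilon$
if and only if $B(W)\le\epsilon$. That BEC replaces $W$ if and only if
$\epsilon\le M(W)$.
\end{corollary}
\begin{proof}
On erasure channels $B=M=\epsilon$, and
\eqref{Mvar}--\eqref{Bchk} are equalities. Sufficiency follows from these
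four rules by induction on tree expressions. Necessity follows from
Lemma~\ref{lem:sep}.
\end{proof}

The sufficiency statements here are the bounds
of~\cite{Kh02,JiRi05,BuMi02}. The corollary shows that the erasure
probability $2P_0$ in~\cite{HsAn06} can be raised to $M(W)$ and no
further.

\section{Gaussian and Fading Channel Performance Analysis}
\label{gauss}

For Gaussian noise, the family of conditions~\eqref{ordU} is controlled
by its endpoints in the following sense.

\begin{lemma}\label{lem:gauss}
Let $c\in\cU$ and $f(\gamma)=M(G_\gamma\vn c)$. On $(0,\infty)$,
\begin{itemize}
\item[(i)] $-f'(\gamma)e^{\gamma/2}$ is nonnegative and nonincreasing,
and it is positive unless $c$ is perfect;
\item[(ii)] $f'(\gamma)/\phi'(\gamma)$ is nonnegative and nondecreasing.
\end{itemize}
\end{lemma}
\begin{proof}
We use two identities, in which $g$ is any smooth function on $[-1,1]$:
\begin{align}
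\partial_\gamma\bigl[e^{-\gamma/2}n_\gamma(y)\bigr]
&=\tfrac12(\partial_y^2-1)\bigl[e^{-\gamma/2}n_\gamma(y)\bigr],
\label{heat}\\
(\partial_y^2-1)\bigl[g(\tanh y)\cosh y\bigr]
&=g''(\tanh y)\sech^3y.\label{conj}
\end{align}

(i) We have $f(\gamma)=\int(\sech*h_c)(y)\,e^{-\gamma/2}n_\gamma(y)\,dy$.
Differentiate using~\eqref{heat}, integrate by parts, and
apply~\eqref{conj} with $g(\theta)=1-\theta^2$. The result is
\begin{equation}\label{fprime}
-f'(\gamma)e^{\gamma/2}=E\bigl[\kappa(\sqrt\gamma\,N)\bigr],
\qquad \kappa=\sech^3*\,h_c .
\end{equation}
By the argument of Lemma~\ref{lem:var}, $\kappa(y)$ is a nonincreasing
function of $|y|$. It is positive unless $h_c=0$, in which case it
vanishes. This proves (i).

(ii) By linearity it suffices to prove the claim when $c$ is a BSC with
$\Theta=t<1$. Differentiation under the mixture is allowed
because~\eqref{fprime} holds for every $c$ and gives $|f'|\le1$.
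By~\eqref{Kprime},
\[
f(\gamma)=(1-t^2)-(1-t^2)^2\int g(\tanh y)\cosh y\;
e^{-\gamma/2}n_\gamma(y)\,dy,
\]
where $g(\theta)=\theta^2/(1-t^2\theta^2)$. The case $t=0$ is $\phi$.
Hence~\eqref{heat} and~\eqref{conj} give
\[
\frac{f'(\gamma)}{\phi'(\gamma)}=\frac{(1-t^2)^2}{2}\cdot
\frac{\int g''(\tanh y)\sech^3y\;e^{-y^2/(2\gamma)}\,dy}
     {\int \sech^3y\;e^{-y^2/(2\gamma)}\,dy}.
\]
The last quotient is the mean of $g''(\tanh y)$ under a probability
density. Its derivative in $\gamma$ is the covariance of $g''(\tanh y)$
and $y^2/(2\gamma^2)$ under that density. Since $g$ is a power series in
$\theta^2$ with nonnegative coefficients, both functions are nonnegative
and nondecreasing in $|y|$. The mean and the covariance are therefore
nonnegative.
\end{proof}

We combine this lemma with the cut argument of Karlin and
Novikoff~\cite{KaNo63}.

\begin{theorem}\label{thm:fading}
Let $V$ and $W$ be fading channels whose SNRs have distribution functions
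$F_V$ and $F_W$, and let $\gamma_0\in(0,\infty]$.
\begin{itemize}
\item[(i)] Suppose that $F_W\le F_V$ on $(0,\gamma_0)$ and $F_W\ge F_V$
on $(\gamma_0,\infty)$. Then $W$ replaces $V$ if and only if
$B(W)\le B(V)$.
\item[(ii)] Suppose that $F_W\ge F_V$ on $(0,\gamma_0)$ and $F_W\le F_V$
on $(\gamma_0,\infty)$. Then $W$ replaces $V$ if and only if
$M(W)\le M(V)$.
\end{itemize}
In either case, the stated inequality implies $W\succeq_\cU V$.
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem:sep}. For sufficiency, by
Theorem~\ref{thm:order} it is enough to prove $W\succeq_\cU V$. Fix
$c\in\cU$, let $f$ be as in Lemma~\ref{lem:gauss}, and put $D=F_W-F_V$.
The function $f$ is continuous on $[0,\infty]$ and $f(\infty)=0$. Hence
\begin{equation}\label{diff}
M(W\vn c)-M(V\vn c)=\int_0^\infty-f'(\gamma)D(\gamma)\,d\gamma .
\end{equation}
In the same way,
\[
B(W)-B(V)=\int_0^\infty\tfrac12e^{-\gamma/2}D\,d\gamma,\qquad
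M(W)-M(V)=\int_0^\infty-\phi'D\,d\gamma .
\]

First let $\gamma_0<\infty$. In case (i), put
$q(\gamma)=-2f'(\gamma)e^{\gamma/2}$. By Lemma~\ref{lem:gauss}(i), we
have $(q(\gamma)-q(\gamma_0))D(\gamma)\le0$ for all $\gamma$.
So~\eqref{diff} is at most $q(\gamma_0)(B(W)-B(V))\le0$. In case (ii),
put $q=f'/\phi'$. Lemma~\ref{lem:gauss}(ii) gives the same pointwise
inequality, so~\eqref{diff} is at most $q(\gamma_0)(M(W)-M(V))\le0$.

Now let $\gamma_0=\infty$. In case (i) we have $D\le0$. In case (ii) we
have $D\ge0$, and $M(W)\le M(V)$ forces $D=0$ almost everywhere. Either
way,~\eqref{diff} is nonpositive.
\end{proof}

The theorem applies to any two Nakagami channels, including Rayleigh
channels. Their SNRs have gamma densities, whose log ratio is concave or
convex. So the difference of the densities changes sign at most twice,
and the distribution functions cross at most once. The theorem also
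applies whenever one of the two channels is unfaded.

\begin{corollary}\label{cor:sandwich}
Let $V$ be a fading channel with SNR $\Gamma$, neither null nor perfect,
and put
\begin{equation}
\gamma_M=\phi^{-1}\bigl(E[\phi(\Gamma)]\bigr),\qquad
\gamma_B=-2\ln E\bigl[e^{-\Gamma/2}\bigr].
\end{equation}
Then $G_{\gamma_B}\succeq_\cU V\succeq_\cU G_{\gamma_M}$. Moreover, for
$0<\gamma<\infty$, the channel $G_\gamma$ replaces $V$ if and only if
$\gamma\ge\gamma_B$, and $V$ replaces $G_\gamma$ if and only if
$\gamma\le\gamma_M$.
\end{corollary}
\begin{proof}
The SNR distribution function of $G_\gamma$ jumps from $0$ to $1$ at
$\gamma$. Apply the two parts of Theorem~\ref{thm:fading} with
$\gamma_0=\gamma$.
\end{proof}

Thus an ensemble with Gaussian threshold $\gamma^*$ is decodable on $V$
if $\gamma_M>\gamma^*$, and is not decodable if $\gamma_B<\gamma^*$. For
Rayleigh fading, for example, decodability requires
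$E[\Gamma]\ge2(e^{\gamma^*/2}-1)$. Since $\gamma_B\le E[\Gamma]$, an
ensemble that is decodable on a fading channel is always decodable on the
Gaussian channel with the same mean SNR. The quantity $\gamma_B$ is a
form of the exponential effective SNR that is used as an approximation in
system simulations~\cite{Bru05}.

The comparison with $G_{\gamma_M}$ holds even in the less noisy order,
because the proof of Lemma~\ref{lem:gauss}(ii) did not use unimodality.
The comparison with $G_{\gamma_B}$ does not. Indeed,
\[
\int_0^1\chi_V(t)\,dt=E\bigl[|Y|\tanh|Y|\bigr]=E[Y]=E[\Gamma].
\]
So $G_\gamma\succeq_\cA V$ requires $\gamma\ge E[\Gamma]$, whereas
$\gamma_B<E[\Gamma]$ whenever $\Gamma$ is not constant. This shows that
$\succeq_\cU$ is strictly weaker than the less noisy order on unimodal
channels.

We now turn to the Gaussian approximation. Fix $s\in(0,\infty)$. By
Lemma~\ref{lem:gauss}(i), $K_{G_\gamma}(s)$ decreases strictly and
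continuously from $\arctan s$ to $0$ as $\gamma$ goes from $0$ to
$\infty$. So for each channel $a$ there is a unique
$\gamma_s(a)\in[0,\infty]$ at which it equals $K_a(s)$. Put
\[
\gamma^-(a)=\inf_{s>0}\gamma_s(a),\qquad
\gamma^+(a)=\sup_{s>0}\gamma_s(a).
\]
By~\eqref{ordU},
\begin{equation}\label{proj}
G_{\gamma^+(a)}\succeq_\cU a\succeq_\cU G_{\gamma^-(a)} .
\end{equation}

For a $(\lambda,\rho)$ ensemble on a channel $W$, one iteration of DE
maps a check node message $b$ to $\Lambda(b)=\rho(W\vn\lambda(b))$. Here
the powers in $\lambda$ are taken with $\vn$, and those in $\rho$ with
$\cn$. Starting from $\underline\gamma_0=\overline\gamma_0=0$, define
\begin{equation}\label{rec}
\underline\gamma_{l+1}
=\gamma^-\bigl(\Lambda(G_{\underline\gamma_l})\bigr),\qquad
\overline\gamma_{l+1}
=\gamma^+\bigl(\Lambda(G_{\overline\gamma_l})\bigr).
\end{equation}
No density has to be tracked in these recursions. By~\eqref{Kchi},
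\[
K_a(s)=\arctan s-\sum_{j\ge1}E_a[\Theta^{2j}]
\int_0^tu^{2j-2}\sqrt{1-u^2}\,du ,
\]
and for $a=\Lambda(G_\gamma)$ the moment $E_a[\Theta^{2j}]$ equals
$\rho\bigl(\sum_i\lambda_iE_{W\vn G_{(i-1)\gamma}}[\Theta^{2j}]\bigr)$.

For comparison, let $J$ be one of $M$, $H$, and $B$. Define the ordinary
Gaussian approximation, with one fit per iteration, by $\hat\gamma_0=0$
and
\[
J(G_{\hat\gamma_{l+1}})=J\bigl(\Lambda(G_{\hat\gamma_l})\bigr).
\]
For a check-regular ensemble on the Gaussian channel, $J=M$ gives the
recursion of~\cite{ChRiUr01}. The choice $J=H$ matches mutual
information, as EXIT charts do.

\begin{theorem}\label{thm:ga}
Let a $(\lambda,\rho)$ ensemble be used on a unimodal channel $W$. Let
$b_l$ be the check node message of DE after $l$ iterations, with $b_0$
null. Then for every $l$ and each choice of $J$,
\begin{equation}\label{encl}
G_{\overline\gamma_l}\succeq_\cU b_l\succeq_\cU G_{\underline\gamma_l}
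\qquad\text{and}\qquad
\overline\gamma_l\ge\hat\gamma_l\ge\underline\gamma_l .
\end{equation}
If $\nu_i$ is the fraction of variable nodes of degree $i$, the bit error
probability $P_l$ satisfies
\begin{equation}\label{Pl}
\frac14\sum_i\nu_i\,M\bigl(W\vn G_{i\overline\gamma_l}\bigr)
\le P_l\le
\frac12\sum_i\nu_i\,M\bigl(W\vn G_{i\underline\gamma_l}\bigr).
\end{equation}
\end{theorem}
\begin{proof}
The map $\Lambda$ is a tree expression with the unimodal side channel
$W$. By Theorems~\ref{thm:uni} and~\ref{thm:order}, it maps $\cU$ into
itself and preserves $\succeq_\cU$ there. If $a\in\cU$ and
$a\succeq_\cU G_{\underline\gamma_l}$, then~\eqref{proj} gives
\[
\Lambda(a)\succeq_\cU\Lambda(G_{\underline\gamma_l})
\succeq_\cU G_{\underline\gamma_{l+1}} .
\]
Taking $a=b_l$ proves the lower bound on $b_{l+1}$ by induction. Taking
$a=G_{\hat\gamma_l}$ and using Lemma~\ref{lem:mono}(i) gives
$J(G_{\hat\gamma_{l+1}})\le J(G_{\underline\gamma_{l+1}})$. Since
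$J(G_\gamma)$ is strictly decreasing in $\gamma$, we get
$\hat\gamma_{l+1}\ge\underline\gamma_{l+1}$. The upper bounds
in~\eqref{encl} follow in the same way.

The posterior of a variable node of degree $i$ is $W\vn b_l^{\vn i}$,
and $G_\gamma^{\vn i}=G_{i\gamma}$. So~\eqref{Pl} follows
from~\eqref{encl}, Theorem~\ref{thm:order}(b), and~\eqref{basic}.
\end{proof}

On $W=G_\gamma$, the terms in~\eqref{Pl} are simply
$\phi(\gamma+i\overline\gamma_l)$ and
$\phi(\gamma+i\underline\gamma_l)$. The recursions~\eqref{rec} enclose
both the true evolution and its Gaussian approximation. For a given
ensemble they therefore bound the error of the approximation. We do not
prove a bound on the width of the enclosure that is uniform over
ensembles.

\section{Conclusion}
\label{conclusion}

We have shown that SP density evolution preserves unimodality of the
tilted LLR density. For unimodal channels with unimodal side channels,
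this leads to an exact criterion for replacing one channel by another in
all multi-edge type ensembles. The criterion is a family of inequalities
running from the MMSE to the Bhattacharyya parameter. For fading channels
whose SNR distribution functions cross at most once, it reduces to one of
these two numbers and is exact without side channels. The same order
gives two scalar Gaussian recursions that bound the bit error probability
of an irregular ensemble on a unimodal channel from both sides.

Two questions remain open here. For a general pair of unimodal channels
and no side channels, we have shown that $W\succeq_\cU V$ is sufficient
for $W$ to replace $V$, but not that it is necessary. Also, the proofs
apply to tree expressions in the two SP operations. They do not cover
min-sum decoding, general component codes, or optimal decoding on graphs
with cycles.

\begin{thebibliography}{99}

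\bibitem{Ga62} R.~G. Gallager, ``Low-density parity-check codes,''
\emph{IRE Trans. Inf. Theory}, vol.~8, no.~1, 1962.

\bibitem{RiUr01} T.~J. Richardson and R.~L. Urbanke, ``The capacity of
low-density parity-check codes under message-passing decoding,''
\emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

\bibitem{RiShUr01} T.~J. Richardson, M.~A. Shokrollahi, and R.~L.
Urbanke, ``Design of capacity-approaching irregular low-density
parity-check codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2,
2001.

\bibitem{ChRiUr01} S.-Y. Chung, T.~J. Richardson, and R.~L. Urbanke,
``Analysis of sum-product decoding of low-density parity-check codes
using a Gaussian approximation,'' \emph{IEEE Trans. Inf. Theory},
vol.~47, no.~2, 2001.

\bibitem{Br01} S.~ten Brink, ``Convergence behavior of iteratively
decoded parallel concatenated codes,'' \emph{IEEE Trans. Commun.},
vol.~49, no.~10, 2001.

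\bibitem{BuMi02} D.~Burshtein and G.~Miller, ``Bounds on the performance
of belief propagation decoding,'' \emph{IEEE Trans. Inf. Theory},
vol.~48, no.~1, 2002.

\bibitem{Kh02} A.~Khandekar, \emph{Graph-Based Codes and Iterative
Decoding}, Ph.D. thesis, California Institute of Technology, 2002.

\bibitem{JiRi05} H.~Jin and T.~Richardson, ``Block error iterative
decoding capacity for LDPC codes,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 2005.

\bibitem{La05} I.~Land, S.~Huettinger, P.~A. Hoeher, and J.~B. Huber,
``Bounds on information combining,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, no.~2, 2005.

\bibitem{Su05} I.~Sutskover, S.~Shamai, and J.~Ziv, ``Extremes of
information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4,
2005.

\bibitem{Wa07} C.-C. Wang, S.~R. Kulkarni, and H.~V. Poor,
``Finite-dimensional bounds on $\mathbb{Z}_m$ and binary LDPC codes with
belief propagation decoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~53,
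no.~1, 2007.

\bibitem{HsAn06} C.-H. Hsu and A.~Anastasopoulos, ``Iterative decoding
performance bounds for LDPC codes on noisy channels,''
arXiv:cs/0607020, 2006.

\bibitem{KoMa77} J.~K\"orner and K.~Marton, ``Comparison of two noisy
channels,'' in \emph{Topics in Information Theory}, North-Holland, 1977.

\bibitem{SuRe14} D.~Sutter and J.~M. Renes, ``Universal polar codes for
more capable and less noisy channels and sources,'' in \emph{Proc. IEEE
Int. Symp. Inf. Theory}, 2014.

\bibitem{RoPo19} H.~Roozbehani and Y.~Polyanskiy, ``Low density majority
codes and the problem of graceful degradation,'' arXiv:1911.12263, 2019.

\bibitem{Gu26} Y.~Gu, ``Exact reconstruction thresholds on hypertrees
over a symmetric binary alphabet,'' arXiv:2606.21699, 2026.

\bibitem{KuUr26} S.~Kudekar and R.~Urbanke, ``Degree scaling near
capacity for uncoupled LDPC ensembles under belief propagation,''
arXiv:2612.39978, 2026.

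\bibitem{RiUr08} T.~Richardson and R.~Urbanke, \emph{Modern Coding
Theory}, Cambridge University Press, 2008.

\bibitem{DhJo88} S.~Dharmadhikari and K.~Joag-Dev, \emph{Unimodality,
Convexity, and Applications}, Academic Press, 1988.

\bibitem{vD97} M.~van Dijk, ``On a special class of broadcast channels
with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~43,
no.~2, 1997.

\bibitem{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information
and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans.
Inf. Theory}, vol.~51, no.~4, 2005.

\bibitem{Sh99} M.~A. Shokrollahi, ``New sequences of linear time erasure
codes approaching the channel capacity,'' in \emph{Proc. AAECC-13}, 1999.

\bibitem{Lu01} M.~G. Luby, M.~Mitzenmacher, M.~A. Shokrollahi, and D.~A.
Spielman, ``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inf.
Theory}, vol.~47, no.~2, 2001.

\bibitem{Ar09} E.~Ar{\i}kan, ``Channel polarization: A method for
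constructing capacity-achieving codes for symmetric binary-input
memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7,
2009.

\bibitem{KaNo63} S.~Karlin and A.~Novikoff, ``Generalized convex
inequalities,'' \emph{Pacific J. Math.}, vol.~13, 1963.

\bibitem{Bru05} K.~Brueninghaus \emph{et al.}, ``Link performance models
for system level simulations of broadband radio access systems,'' in
\emph{Proc. IEEE PIMRC}, 2005.

\end{thebibliography}

\end{document}
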